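\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tec}{\tau_{\mathrm{int}}^{\mathrm{EC}}}
\newcommand{\trev}{\tau_{\mathrm{int}}^{\mathrm{rev}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\title{\Large\bfseries Reversal-free event chains for lozenge tilings and clock spins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A discrete event chain must reverse its direction whenever its bond currents leave a residual, and the only reversal-free example in Suwa's recent construction is one-dimensional. We give local, reversal-free event chains for two interacting models, in two and three dimensions, and prove that they lower the size exponent of the integrated autocorrelation time of certain long-wavelength observables from at least two to zero. Both chains include a symmetric hop of the active site. The first model is the uniform lozenge tiling of a torus of length $L$ and bounded aspect ratio, with all three lozenge densities positive and two of them equal. The lowest Fourier modes of the height in the direction across the columns of the tiling have autocorrelation time $O(\log L)$ event sweeps. If the aspect ratio exceeds a fixed constant, the time is polylogarithmic in $L$ for every fixed polynomial in these modes, including the longest-wavelength structure factor in that direction. The second model is the $q$-state clock model with bond weight $1+\cos\theta$ on the body-centered cubic lattice, for odd $q\ge11$. Its longest-wavelength longitudinal spin current has autocorrelation time $O(1)$ event sweeps. For each of these observables, every reversible single-site sampler needs at least of order $L^2$ sweeps.
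\end{abstract}

\section{Introduction}
Local Markov chains that satisfy detailed balance relax long-wavelength fluctuations diffusively. When correlations decay slowly in a system of length $L$, this costs at least of order $L^2$ sweeps. Such bounds are known for lozenge tilings \cite{wilson} and, up to logarithms, for the critical Ising model \cite{masaoka}. A central aim of irreversible Monte Carlo methods is to lower this exponent while keeping the updates local.

Event chains pursue this aim by moving one active variable in a fixed direction and letting the interactions choose the next one \cite{bernard,michel}. Simulations of continuous spins show that they relax spin waves very rapidly \cite{lei}. In one dimension there is an exactly solvable lifted exclusion process \cite{essler}, and Eberle and L\"orler proved an acceleration for a modified event chain on the harmonic ring \cite{eberle}. For discrete variables, speedups have been derived from scaling limits of momentum-based dynamics \cite{barboni}. The Aldous--Broder chain renews a spanning tree with a single moving root \cite{aldous,broder}, but it rests on an identity specific to trees.

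Suwa recently extended event chains to general discrete variables \cite{suwa}. Prescribed bond currents pass the activity between sites, and the direction reverses to absorb the part of the rate imbalance that they leave over, called the residual. For the discrete Gaussian chain the residual vanishes, and the measured size exponent is close to $1/2$. On lattices with three or more neighbors per site, Suwa proves that no nontrivial odd function of a bond difference removes the residual, provided the Fourier transform of the bond weight has no zeros. His nearest-neighbor benchmarks in two and three dimensions show constant-factor gains, crossovers, or exponents that still drift with size. They leave open whether a strictly local discrete event chain can change the asymptotic exponent above one dimension.

Here we prove that it can, for specified long-wavelength observables in two models. Each model escapes one hypothesis of Suwa's obstruction. For uniform lozenge tilings we use a current along one diagonal of each plaquette that depends on the other two corners. For clock spins we use a bond weight whose Fourier transform has zeros. In both cases the residual vanishes identically, and we add a symmetric hop of the active site.

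Our main result concerns the tilings and the height modes across their columns. On tori of bounded but sufficiently large aspect ratio, the structure factor of the lowest such mode has a polylogarithmic autocorrelation time, against $L^2$ for heat bath. Two ingredients are known. The column sums of the height obey a linear heat equation under the dynamics of Luby, Randall, and Sinclair \cite{lrs}, a fact exploited by Wilson \cite{wilson}. The same cancellation makes the uniform measure stationary for the growth process of Borodin and Ferrari \cite{bf}, as shown by Toninelli \cite{toninelli}. We turn this cancellation into handoff rates and estimate the autocorrelation times of the resulting chain.

Section~\ref{sec:chains} constructs the two chains. Section~\ref{sec:times} defines the times to be compared. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:discussion} discusses their scope. The appendices contain the proofs.

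\section{Event chains without a residual}\label{sec:chains}
\subsection{Lifted state and events}
The sites are the points of a periodic box in $\mathbb Z^d$, with even sides, whose coordinates all have the same parity. We write $i\sim j$ if two sites differ by $\pm1$ in every coordinate. This is a rotated square lattice for $d=2$ and the body-centered cubic lattice for $d=3$. The number of sites is $N$ and the longest side is $L$.

Let $\pi$ be a positive probability distribution on a finite set of configurations $s$, with expectation $\av{\cdot}$. A move at site $i$ advances the variable at $i$ by one step, from $s$ to $s^i$, at rate $r_i(s)$. Define $r_i^-$ by $\pi(s^i)r_i^-(s^i)=\pi(s)r_i(s)$, with $r_i^-=0$ on configurations that no such move reaches. In the terminology of Ref.~\cite{suwa}, the residual vanishes if there are currents $a_{ij}=-a_{ji}$ with
\begin{equation}
 b_i:=r_i-r_i^-=\sum_j a_{ij}\qquad\text{in every configuration.} \label{eq:zero}
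\end{equation}
A single direction then suffices. In the lifted state $(s,i)$, the chain makes a move at $i$ at rate $r_i$, hands the activity to $j$ at rate $[-a_{ij}]_+$, and lets the activity hop to each $j\sim i$ at rate one. The hops are our only addition to Suwa's scheme.

Write $g_i(s)$ for a function of the lifted state, and put $\nabla_iF(s)=F(s^i)-F(s)$. The generator is
\begin{equation}
 (Qg)_i=r_i\nabla_i g_i+\sum_j\big([-a_{ij}]_++1_{i\sim j}\big)(g_j-g_i). \label{eq:Q}
\end{equation}
The net flux into $(s,i)$, divided by its weight, is $-b_i+\sum_ja_{ij}=0$. Hence $\pi(s)/N$ is stationary. Since this law is positive, the chain is irreducible once moves and their inverses connect all configurations. The definition of $r_i^-$ also gives the summation by parts
\begin{equation}
 \av{b_iF}=-\av{r_i\nabla_iF}. \label{eq:parts}
\end{equation}

\subsection{Lozenge tilings}\label{sec:tilings}
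Take $d=2$ and sites $i=(x,y)\in\mathbb Z_L\times\mathbb Z_M$, with $L$ divisible by four and $M=2n$, so that $N=nL$. The sites with a given $x$ form a \emph{column}. For a positive integer $m$, a configuration is an integer function on the covering lattice that satisfies
\begin{equation}
 h(x,y)\le h(x\pm1,y+1),\qquad h(x+L,y)=h(x,y),\qquad h(x,y+M)=h(x,y)+m,
\end{equation}
taken modulo additive constants. The target $\pi$ is uniform.

These stepped surfaces are the height functions of lozenge tilings of a torus with fixed winding. In column $x$ the lozenges of one type sit at positions $h(x,y)+y/2$, and the other two types are equally frequent. The slope is $\sigma=m/M$, and $\sigma=1$ gives three equal densities. The function $\tilde h=h-\sigma y$ is periodic.

Given the other heights, $h_i$ is uniform on an interval. The distances from $h_i$ to its ends are
\[
 U_i=\min_\pm h(x\pm1,y+1)-h_i,\qquad D_i=h_i-\max_\pm h(x\pm1,y-1).
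\]
A move raises $h_i$ by one at rate
\begin{equation}
 r_i=U_i(D_i+1).
\end{equation}
Then $r_i^-=D_i(U_i+1)$ and $b_i=U_i-D_i$. For $x+y$ odd, let $\eta(x,y)=h(x+1,y)-h(x-1,y)$. Writing the minimum and the maximum through the mean and the absolute difference gives
\[
 b_i=\tfrac12\sum_{j\sim i}(\tilde h_j-\tilde h_i)-\tfrac12|\eta(x,y+1)|+\tfrac12|\eta(x,y-1)|.
\]
Equation~\eqref{eq:zero} therefore holds with
\begin{equation}
 a_{ij}=\tfrac12(\tilde h_j-\tilde h_i)\quad(j\sim i),\qquad
 a_{ii'}=-a_{i'i}=-\tfrac12|\eta(x,y+1)|\quad\big(i'=(x,y+2)\big). \label{eq:currents}
\end{equation}
Every rate out of $(h,i)$ depends only on the heights at $i$ and its four neighbors.

To check connectivity, choose representatives $h\le h'$ of two configurations and a site with $h_i<h'_i$. If $U_i=0$ in $h$, an upper neighbor $j$ has $h_j=h_i<h'_i\le h'_j$. Continuing upward, we reach a site that can be raised without exceeding $h'$, because $m>0$. Repeating this step leads from $h$ to $h'$.

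\subsection{Clock spins}\label{sec:clock}
Take $d=3$, a cube of side $L$, and angles $\theta_i\in(2\pi/q)\mathbb Z_q$ with odd $q\ge11$. The target is
\begin{equation}
 \pi(\theta)\propto\prod_{\langle ij\rangle}\big[1+\cos(\theta_i-\theta_j)\big],
\end{equation}
which is positive because $q$ is odd. For $j\sim i$ we set $a_{ij}=\tan[(\theta_j-\theta_i)/2]$, so that $\psi:=\sum_ja_{ij}=\partial\log\pi/\partial\theta_i$.

As a function of $\theta_i$, the weight is a trigonometric polynomial of degree eight. Its derivative therefore sums to zero over the $q$ allowed angles. If $p(t)$ is the conditional probability of $\theta_i=2\pi t/q$, this says that $\sum_tp(t)\psi(t)=0$ in every environment. Suwa's flux equation $\Gamma_t-\Gamma_{t-1}=p(t)\psi(t)$ thus has periodic solutions. We take the one with $\min\Gamma=\min p$ and advance $t$ by one at rate $r_i=\Gamma_t/p(t)$. Then $b_i=\psi$, and Eq.~\eqref{eq:zero} holds. The move rates are positive, and all rates are bounded in terms of $q$.

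\section{Autocorrelation times and reference samplers}\label{sec:times}
For a stationary irreducible chain and an observable $f$, let $I(f)=\int_0^\infty\Cov(f_0,f_t)\,dt$, where $f_t$ is its value at time $t$. As in Ref.~\cite{suwa}, an event sweep consists of $N$ events, and we count moves, handoffs, and hops alike. If $\lambda_{\rm ev}$ is the mean total event rate, the integrated autocorrelation time of the event chain is
\begin{equation}
 \tec(f)=\frac{\lambda_{\rm ev}\,I(f)}{N\Var f}. \label{eq:tau}
\end{equation}

A \emph{reversible single-site sampler} is an irreducible chain on configurations that satisfies detailed balance for $\pi$, changes one variable at a time, and changes each variable at total rate at most one. Its unit of time is a sweep, and we set $\trev(f)=I(f)/\Var f$. Random-site Metropolis and heat bath are examples.

\section{Results}\label{sec:results}
\subsection{Height modes of lozenge tilings}
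Let $H_x=\sum_y\tilde h(x,y)$ be the column sums, and let $\bar r=\av{r_i}$. Enumerate the functions $\sqrt2\cos(2\pi kx/L)$ and $\sqrt2\sin(2\pi kx/L)$, for $k=1,2,\ldots$, as $\varphi_1,\varphi_2,\ldots$, and let $\lambda_\alpha=2-2\cos(2\pi k/L)$ for the corresponding $k$. The normalized height modes across the columns are
\begin{equation}
 X_\alpha=\delta_\alpha\sum_x\varphi_\alpha(x)H_x,\qquad \delta_\alpha=\Big(\frac{\lambda_\alpha}{N\bar r}\Big)^{1/2}.
\end{equation}
The longest-wavelength structure factor in this direction,
\[
 S_1=\frac1N\Big|\sum_{(x,y)}\tilde h(x,y)\,e^{2\pi\mathrm ix/L}\Big|^2,
\]
is proportional to $X_1^2+X_2^2$.

\begin{theorem}\label{thm:tilings}
For every $\sigma_0\ge1$ there is $A_0$ with the following property. Fix $A_1\ge1$ and a nonconstant real polynomial $P$ in finitely many of the $X_\alpha$. There are constants $c,C>0$ such that the following hold whenever $\sigma_0^{-1}\le\sigma\le\sigma_0$, $M\le L\le A_1M$, and $M$ is sufficiently large.
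\begin{enumerate}
\item[(a)] If $P$ has degree one, then $\tec(P)\le C\log L$.
\item[(b)] If $L\ge A_0M$, then $\tec(P)\le(\log L)^C$, whatever the degree of $P$. In particular, $\tec(S_1)\le(\log L)^C$.
\item[(c)] In the setting of (a) or (b), every reversible single-site sampler has $\trev(P)\ge cL^2$. In the setting of (b), heat bath has $\trev(P)\le CL^2$.
\end{enumerate}
\end{theorem}

A unit move changes $X_\alpha$ by $O(1/N)$. Any sampler with unit moves thus needs of order one sweep to change a mode by its standard deviation, and the bounds in (a) and (b) are within logarithmic factors of this scale.

The proof applies the generator to $\varphi_\alpha(i)P(X)$. After averaging over the active site, the result is a multiple of $X_\alpha P-\partial_\alpha P$, the operator of Stein's method \cite{stein}, plus a remainder. The averaging costs only logarithms, because of an infrared bound on $\eta$. For linear observables there is no remainder. In general the remainder has variance $O(L^{-2})$ up to logarithms, so it does no harm even if it relaxes diffusively.

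\subsection{Spin waves of the clock model}
Let $x_i$ be the first coordinate of site $i$, and set $\varphi_i=\cos(2\pi x_i/L)$. The longest-wavelength longitudinal spin current is
\begin{equation}
 \Phi=\sum_i\varphi_ib_i=\sum_{\langle ij\rangle}(\varphi_i-\varphi_j)\tan\frac{\theta_j-\theta_i}{2}.
\end{equation}
For slowly varying angles it is proportional to the amplitude of the longest spin wave. It is invariant under a common rotation of the spins, so the overall rotation produced by the chain does not affect it.

\begin{theorem}\label{thm:clock}
For the model of Sec.~\ref{sec:clock} there are constants $c,C>0$, depending only on $q$, such that for all sufficiently large even $L$,
\[
 \tec(\Phi)\le C,\qquad \trev(\Phi)\ge cL^2,
\]
where the second bound holds for every reversible single-site sampler.
\end{theorem}

\section{Discussion and conclusions}\label{sec:discussion}
Finite steps do not by themselves force a local event chain to be diffusive above one dimension. The two examples share a mechanism. When the residual vanishes, the drift of the active site is the current $-a_{ij}$. A long-wavelength longitudinal mode of this current cannot keep one sign for long, because its time integral is tied to a bounded function of the position of the active site. In the tilings, the current between columns is exactly a height gradient, and so the height modes inherit the bound.

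The theorems concern the stated observables. We do not prove fast relaxation of the height modes in other directions, or a small mixing time. For an arbitrary observable of the tilings, in the setting of Theorem~\ref{thm:tilings}(b), our bound is only $O(L^2\log L)$ event sweeps (Lemma~\ref{lem:all}). The condition $L\ge A_0M$ is used only to prove Lemma~\ref{lem:columns}. The symmetric hops are used in the proofs, and we have not determined whether they are needed. The discrete Gaussian model in $d\ge2$ and the clock model with weight $e^{K\cos\theta}$ have nonzero residuals and are not covered.

\appendix
\numberwithin{equation}{section}

\section{Variance bounds from the motion of the active site}\label{app:general}
Let $\kappa_{ij}=\frac12|a_{ij}|+1_{i\sim j}$, and let $(g,g')=N^{-1}\sum_i\av{g_ig'_i}$ be the stationary inner product. The Dirichlet form $\mathcal E(g)=-(g,Qg)$ satisfies
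\begin{equation}
 N\mathcal E(g)=\tfrac12\sum_i\av{r_i(\nabla_ig_i)^2}+\sum_{\{i,j\}}\av{\kappa_{ij}(g_i-g_j)^2}. \label{eq:dir}
\end{equation}
For a mean-zero function $V$ of the lifted state and $u=(-Q)^{-1}V$, we have $I(V)=(V,u)=\mathcal E(u)$. It follows, as usual \cite{klo}, that $I^{1/2}$ is a seminorm and that
\begin{equation}
 I(Qg)=\mathcal E(g),\qquad I(V)\le\sup_{u}\frac{(V,u)^2}{\mathcal E(u)}. \label{eq:var}
\end{equation}

Let $G$ be the pseudoinverse of the nonnegative graph Laplacian of $\sim$. The eigenvalues of this Laplacian are $2^d(1-\prod_\mu\cos p_\mu)$. At bounded aspect ratio we therefore have $\|G\|\le CL^2$, and $|G_{ij}|\le G_{ii}=N^{-1}\Tr G$ is at most $C\log L$ for $d=2$ and at most $C$ for $d=3$. Define the seminorms
\[
 \|f\|_*^2=\frac{I(f)}N,\qquad \|V\|_G^2=\sum_{i,j}G_{ij}\av{V_iV_j}.
\]
By Eq.~\eqref{eq:tau}, $\tec(f)=\lambda_{\rm ev}\|f\|_*^2/\Var f$.

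\begin{lemma}\label{lem:average}
If $V$ has mean zero, then $\big\|\sum_iV_i\big\|_*\le(NI(V))^{1/2}+\|V\|_G$.
\end{lemma}
\begin{proof}
Put $\bar V=N^{-1}\sum_iV_i$. Since $\kappa_{ij}\ge1$ for $i\sim j$, the Cauchy--Schwarz inequality gives
\[
 |(V-\bar V,u)|\le N^{-1}\|V\|_G\,(N\mathcal E(u))^{1/2}.
\]
Hence $NI(V-\bar V)\le\|V\|_G^2$ by Eq.~\eqref{eq:var}. Now use $\|N\bar V\|_*^2=NI(\bar V)$ and the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\varphi$ be a real function on the sites, with $\varphi_i=\varphi_j$ on every pair $i\not\sim j$ that carries a current. Put $W_i=\frac12\sum_ja_{ij}(\varphi_i-\varphi_j)$. For every observable $F$,
\begin{align}
 \Big\|\sum_i\varphi_i(b_iF+r_i\nabla_iF)\Big\|_*^2
 \le C\Big[&L^2\sum_i\varphi_i^2\av{(r_i+r_i^2)(\nabla_iF)^2}\nonumber\\
 &+\sum_{i\sim j}(\varphi_i-\varphi_j)^2\av{\kappa_{ij}^2F^2}+\|FW\|_G^2\Big]. \label{eq:test}
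\end{align}
\end{lemma}
\begin{proof}
For $g_i=\varphi_iF$, Eq.~\eqref{eq:Q} reads
\[
 (Qg)_i=\varphi_ir_i\nabla_iF+F\sum_{j\sim i}\kappa_{ij}(\varphi_j-\varphi_i)+FW_i.
\]
The middle term sums to zero over $i$, and $\sum_iW_i=\sum_i\varphi_ib_i$ by Eq.~\eqref{eq:zero}. So $\sum_i(Qg)_i$ is the observable to be bounded, and we apply Lemma~\ref{lem:average} to $V=Qg$.

The quantity $NI(Qg)=N\mathcal E(g)$ is bounded by the first two terms on the right of Eq.~\eqref{eq:test}. The first part of $Qg$ is estimated with $\|G\|\le CL^2$. The second part is the divergence of a field on the bonds, so its squared $G$-norm is at most the mean sum of squares of that field.
\end{proof}

For a reversible chain with Dirichlet form $\mathcal D$, the Cauchy--Schwarz inequality gives the complementary bound
\begin{equation}
 I(f)\ge\frac{\Cov(f,F)^2}{\mathcal D(F)}\qquad\text{for every nonconstant }F. \label{eq:lower}
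\end{equation}

\section{Equilibrium estimates for the tilings}\label{app:static}
We work under the hypotheses of Theorem~\ref{thm:tilings}. The height functions form a distributive lattice under pointwise minimum and maximum. If one or more columns are fixed, the conditional law is uniform on a finite sublattice, and increasing functions are positively correlated by the FKG inequality \cite{fkg}. The measure $\pi$ is invariant under lattice translations and under $x\mapsto-x$.

\begin{lemma}\label{lem:tails}
If $j$ is an upper neighbor of $i$, then $\pi(h_j-h_i\ge t)\le Ce^{-ct}$. In particular, $\lambda_{\rm ev}\le C$ and $\|r_i\|_{L^k}\le Ck^2$ for all $k\ge1$.
\end{lemma}
\begin{proof}
By symmetry all such increments have the same mean. A zigzag of $M$ bonds rises by $m$, so this mean is $\sigma$.

Daykin's inequality \cite{ad} states that $|\mathcal A||\mathcal B|\le|\mathcal A\wedge\mathcal B||\mathcal A\vee\mathcal B|$ for finite subsets of a distributive lattice. For integers $t,t'\ge0$, take $\mathcal A=\{h_i=0,\ h_j\ge t+t'\}$ and $\mathcal B=\{h_i=t\}$. The meets have $h_i=0$ and $h_j\ge t$. The joins have $h_i=t$ and $h_j\ge t+t'$. Thus the tail probability of $h_j-h_i$ is submultiplicative, and Markov's inequality completes the proof.
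\end{proof}

Let $B_x$ and $R_x$ be the sums of $b_i$ and $r_i$ over column $x$, and put $J_x=H_{x+1}-H_x$. The currents within a column cancel, so
\begin{equation}
 B_x=H_{x+1}+H_{x-1}-2H_x=J_x-J_{x-1}. \label{eq:B}
\end{equation}
Equation~\eqref{eq:parts} gives $\av{(J_x-J_{x-1})J_{x'}}=n\bar r\,(1_{x=x'}-1_{x-1=x'})$. Together with $\sum_xJ_x=0$, this yields
\begin{equation}
 \av{J_xJ_{x'}}=n\bar r\,\big(1_{x=x'}-1/L\big). \label{eq:JJ}
\end{equation}

\begin{lemma}\label{lem:infrared}
The field $\eta$ has mean zero, and its covariance matrix has operator norm at most $8\bar r$. Moreover, $c\le\bar r\le C$.
\end{lemma}
\begin{proof}
The mean vanishes by reflection symmetry. For $p\in2\pi\mathbb Z/M$ put
\[
 Z_x=\sum_ye^{\mathrm ipy}\tilde h(x,y),\qquad Y_x=Z_{x+1}-Z_{x-1}=\sum_ye^{\mathrm ipy}\eta(x,y).
\]
By translation invariance, $\Gamma(x)=\langle\overline{Y_{x'}}\,Y_{x'+x}\rangle$ does not depend on $x'$.

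Let $\mathcal F$ record columns $0$ and $L/2$, including their relative height, and fix the additive constant by column $0$. Given $\mathcal F$, the two halves of the torus are independent and have the same law after reflection. Reflection sends $Y_x$ to $-Y_{-x}$. Hence
\[
 \Gamma(2x)=\langle\overline{Y_{-x}}\,Y_x\rangle=-\av{|\mathbb E(Y_x\mid\mathcal F)|^2}\le0\qquad(0<x<L/2).
\]
Since $\sum_{x\text{ even}}Y_x=0$, it follows that $\sum_{x\text{ even}}|\Gamma(x)|=2\Gamma(0)$. The conditional covariances of the heights are nonnegative, so
\[
 \Gamma(0)=2\av{\Var(Z_1\mid\mathcal F)}\le2\av{\Var(H_1\mid\mathcal F)}\le2\av{J_0^2}\le2n\bar r.
\]

Plane waves diagonalize the covariance of $\eta$ on the even columns. Its eigenvalues are at most $2\Gamma(0)/n\le4\bar r$. The same holds on the odd columns, and the bound $8\bar r$ follows.

Lemma~\ref{lem:tails} gives $\bar r\le C$. Finally, $\sigma=\av{U_i}+\frac12\av{|\eta|}\le\bar r+\sqrt{2\bar r}$, which bounds $\bar r$ from below.
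\end{proof}

\section{Decorrelation of opposite columns}\label{app:columns}
Let $\xi_x$ denote column $x$ modulo additive constants.

\begin{lemma}\label{lem:columns}
There is $A_0=A_0(\sigma_0)$ such that, for $L\ge A_0M$ and $M$ large, every observable satisfies
\begin{equation}
 \Var f\le2\av{\Var(f\mid\xi_0)}+2\av{\Var(f\mid\xi_{L/2})}. \label{eq:twoblock}
\end{equation}
\end{lemma}
\begin{proof}
It suffices to show that the maximal correlation of $\xi_0$ and $\xi_{L/2}$ is at most $1/2$. The sum of the two conditional expectations then has norm at most $3/2$ on mean-zero functions, which is Eq.~\eqref{eq:twoblock}. Put $A=L/M$, $\ell=L/2$, and $T=m+n$. In this proof, constants depend only on $\sigma_0$.

\emph{Paths.} For $b\in\mathbb Z$, define $y_b(x)$ by $h(x,y_b-1)\le b<h(x,y_b+1)$, and put $z_b=b+(y_b+1)/2$. The $z_b$ are strictly increasing in $b$ and satisfy $z_{b+m}=z_b+T$. They change by $\pm\frac12$ from one column to the next and are integers on even columns. This encodes the height functions bijectively. Adding one to $h$ replaces $z_b$ by $z_{b-1}+1$, which lowers $\Sigma z=z_1+\dots+z_m$ by $n$.

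By the affine reflection principle \cite{gz}, the number of ways to join columns $z$ and $z'$ at distance $\ell$ is
\[
 K_\ell(z,z')=\sum_{j_1+\dots+j_m=0}\ \det_{1\le a,b\le m}\binom{\ell}{\ell/2+z'_b+j_bT-z_a}.
\]
Write the constraint on the integers $j_b$ as a Fourier integral over $\phi$, and use
\[
 \sum_{j\in\mathbb Z}\binom{\ell}{\ell/2+u+jT}e^{-\mathrm ij\phi}
 =\frac1T\sum_{\substack{-\pi<\vartheta\le\pi\\ e^{\mathrm iT\vartheta}=e^{\mathrm i\phi}}}\Big(2\cos\frac\vartheta2\Big)^{\ell}e^{\mathrm i\vartheta u}.
\]
The Cauchy--Binet formula then gives a sum over momenta $\vartheta_1<\dots<\vartheta_m$. Parametrize them by their mean $t$ and by integers $k_a\ge0$ with $\vartheta_{a+1}-\vartheta_a=2\pi(1+k_a)/T$. Let $\vartheta_a^0$ be the momenta for $k=0$ and $t=0$. We obtain
\begin{equation}
 K_\ell(z,z')=C_\ell\,\Delta(z)\Delta(z')\sum_k\overline{\chi_k(z)}\,\chi_k(z')\,\gamma_k(\Sigma z'-\Sigma z),
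 \qquad \gamma_k(u)=\int\omega_k(t)e^{\mathrm itu}dt. \label{eq:K}
\end{equation}
Here $C_\ell$ does not depend on $z$ or $z'$, and
\[
 \Delta(z)=\prod_{a<b}2\sin\frac{\pi(z_b-z_a)}T,\qquad
 \chi_k(z)=\frac{\det[e^{\mathrm i(\vartheta_a-t)z_b}]}{\det[e^{\mathrm i\vartheta^0_az_b}]},\qquad
 \omega_k(t)=\prod_a\Big(\frac{\cos(\vartheta_a/2)}{\cos(\vartheta^0_a/2)}\Big)^{\ell},
\]
with $\omega_k(t)=0$ unless all $|\vartheta_a|<\pi$. By Weyl's formula, $|\chi_k(z)|$ is the modulus of an irreducible character of $U(m)$ with Dynkin labels $k$, evaluated at the eigenvalues $e^{2\pi\mathrm iz_b/T}$.

\emph{Weights.} Put $|k|=\sum_ak_a\min(a,m-a)$. The function $\mathsf v(\vartheta)=-\log\cos(\vartheta/2)$ has $\mathsf v''\ge1/4$, and the $\vartheta_a^0$ are symmetric about zero. Taylor's formula and summation by parts give
\[
 \sum_a\big[\mathsf v(\vartheta_a)-\mathsf v(\vartheta_a^0)\big]
 \ge\sum_a\frac{2\pi k_a}{T}\sum_{b>a}\mathsf v'(\vartheta^0_b)+\frac{mt^2}8
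 \ge\frac{\pi^2m}{4T^2}|k|+\frac{mt^2}8.
\]
In the last step, cancellation leaves the $\min(a,m-a)$ largest terms of the inner sum, and $\mathsf v'(\vartheta)\ge\vartheta/4$ for $\vartheta\ge0$. The $\vartheta_a^0$ stay away from $\pm\pi$, so $\mathsf v''\le C$ near them. Since $m$, $n$, and $T$ are comparable and $\ell=An$,
\begin{equation}
 \omega_k(t)\le e^{-cA(|k|+n^2t^2)},\qquad \omega_0(t)\ge e^{-CAn^2t^2}\quad\text{for }|t|\le\pi/n. \label{eq:omega}
\end{equation}
The number of $k$ with $|k|=e$ is at most the number of pairs of partitions of total size $e$, hence at most $4^e$.

\emph{Characters.} Let $\nu\propto\Delta^2$ be the probability distribution on columns modulo constants. We claim that
\begin{equation}
 \|\chi_k\|_{L^2(\nu)}\le1,\qquad \|\chi_k\|_{L^4(\nu)}^2\le4^{6|k|}. \label{eq:chi}
\end{equation}
The function $\Delta$ and the moduli of characters are invariant under translating and relabeling $z$. Adding $T$ to $h$ is the same as relabeling by $n$. Their averages may therefore be taken over the $m$-element subsets of $\mathbb Z_T$. For any integers $e_a$, the sum of $|\det[e^{2\pi\mathrm ie_az_b/T}]|^2$ over these subsets is a Gram determinant equal to $0$ or $T^m$. So every irreducible character has norm at most one in $L^2(\nu)$.

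Consequently, $\|\chi_k\|_4^2=\|\chi_k^2\|_2$ is at most the number of irreducible constituents of $V_k\otimes V_k$, counted with multiplicity, where $V_k$ is the representation with labels $k$. To count them, we use standard facts on Littlewood--Richardson coefficients \cite{macdonald}. Comparing dimensions under induction and restriction of symmetric-group representations gives $(c^\zeta_{\alpha\beta})^2\le\binom{|\zeta|}{|\alpha|}$. There are at most $2^{|\zeta|}$ partitions of size $|\zeta|$. Thus, for partitions $\alpha$ and $\beta$, the representation $V_\alpha\otimes V_\beta$ has at most $4^{|\alpha|+|\beta|}$ constituents. The character of $V_\alpha\otimes V_\beta^*$ has the same Haar $L^2$ norm, so that representation has at most $4^{2(|\alpha|+|\beta|)}$ constituents.

Splitting the labels at $a=m/2$ embeds $V_k$, up to a power of the determinant, in $V_\alpha\otimes V_\beta^*$ with $|\alpha|+|\beta|=|k|$. Decomposing $(V_\alpha\otimes V_\alpha)\otimes(V_\beta\otimes V_\beta)^*$ gives at most $4^{2|k|}4^{4|k|}$ constituents. This proves Eq.~\eqref{eq:chi}.

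\emph{The joint law.} The weight of $(\xi_0,\xi_\ell)$ is the sum of $K_\ell(z,z')^2$ over the additive constant in $z'$. As this constant varies, $u=\Sigma z'-\Sigma z$ runs through a progression $u_0+n\mathbb Z$. Parseval's identity gives
\[
 \sum_{u\in u_0+n\mathbb Z}|\gamma_k(u)|^2
 =\frac{2\pi}n\int_{-\pi/n}^{\pi/n}\Big|\sum_{j\in\mathbb Z}\omega_k\Big(t+\frac{2\pi j}n\Big)e^{2\pi\mathrm iju_0/n}\Big|^2dt.
\]
By Eq.~\eqref{eq:omega}, the square root of this sum is at most $Cn^{-1}e^{-cA|k|}$. For $k=0$ it equals $\beta_0+O(n^{-1}e^{-cA})$, where
\[
 \beta_0^2=\frac{2\pi}n\int_{-\pi/n}^{\pi/n}\omega_0^2\,dt\ge cn^{-2}A^{-1/2}
\]
does not depend on $u_0$. By the triangle inequality in $\ell^2$, the joint law is proportional to $w^2\,\nu\otimes\nu$, where
\[
 |w-1|\le CA^{1/4}\Big(e^{-cA}+\sum_{k\ne0}e^{-cA|k|}|\chi_k(z)||\chi_k(z')|\Big).
\]
By Eq.~\eqref{eq:chi}, $\|w-1\|_{L^4(\nu\otimes\nu)}\to0$ as $A\to\infty$, uniformly in large $M$. So, given $\varepsilon>0$, the joint density is within $\varepsilon$ of one in $L^2(\nu\otimes\nu)$ for large $A$. The marginal density $\varrho$ is then within $\varepsilon$ of one in $L^2(\nu)$.

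We also need a pointwise bound on $\varrho$. The marginal weight is $K_L(z,z)$. Its expansion \eqref{eq:K} has nonnegative terms, with $\omega_k^2$ in place of $\omega_k$. Keep only $k=0$ in the numerator, and use Eq.~\eqref{eq:chi} in the normalization. For large $A$ this gives
\[
 \varrho\ge\frac{\int\omega_0^2}{\sum_k\int\omega_k^2}\ge\frac12.
\]

Now let $f$ and $f'$ have mean zero and variance one under $\varrho\nu$. Their $L^2(\nu)$ norms are at most $\sqrt2$, and their $\nu$-means are at most $\sqrt2\,\varepsilon$ in modulus. Therefore $|\av{f(\xi_0)f'(\xi_\ell)}|\le2\varepsilon+2\varepsilon^2$. Taking $\varepsilon=1/8$ completes the proof.
\end{proof}

The next two lemmas assume $L\ge A_0M$.

\begin{lemma}\label{lem:all}
Heat bath has spectral gap at least $cL^{-2}$. For the event chain, every observable satisfies $\|f\|_*^2\le CL^2\log L\,\Var f$.
\end{lemma}
\begin{proof}
Let $E_i$ average over the conditional law of $h_i$, and put $\Pi_i=1-E_i$. The heat-bath generator is $-\sum_i\Pi_i$.

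Freeze column $0$ and follow Wilson's argument \cite{wilson}. Since $E_ih_i-h_i=b_i/2$, Eq.~\eqref{eq:B} shows that $\sum_{x=1}^{L-1}\sin(\pi x/L)(H_x-H_0)$ is an eigenfunction with decay rate $1-\cos(\pi/L)$. It is strictly increasing in every free height. Under the monotone coupling, the probability that the highest and lowest configurations have not met therefore decays at least at this rate. Hence
\[
 \av{\Var(f\mid\xi_0)}\le CL^2\sum_i\|\Pi_if\|^2.
\]
Lemma~\ref{lem:columns} now gives the gap.

For the second claim, solve $\sum_i\Pi_iw=f-\av f$. Then $\mathcal D:=\sum_i\|\Pi_iw\|^2\le CL^2\Var f$. We apply Lemma~\ref{lem:average} to $V_i=\Pi_iw$.

For the uniform law on $\{0,\ldots,e\}$, the Cauchy--Schwarz inequality gives
\[
 \Var u=\frac1{(e+1)^2}\sum_{t<t'}(u_{t'}-u_t)^2\le\frac1{2(e+1)}\sum_t(t+1)(e-t)(u_{t+1}-u_t)^2.
\]
That is, $\|\Pi_iu\|^2\le\frac12\av{r_i(\nabla_iu)^2}$. Since $(V,u)=N^{-1}\sum_i\av{\Pi_iw\,\Pi_iu_i}$, Eqs.~\eqref{eq:dir} and \eqref{eq:var} give $NI(V)\le\mathcal D$.

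If $i\not\sim j$, the projections $\Pi_i$ and $\Pi_j$ commute, so $\av{V_iV_j}\ge0$. Summing over ordered pairs, we find
\[
 \sum_{i,j}|\av{V_iV_j}|\le\sum_{i,j}\av{V_iV_j}+2\sum_{i\sim j}|\av{V_iV_j}|\le\Var f+8\mathcal D.
\]
Thus $\|V\|_G^2\le C\log L\,(\Var f+\mathcal D)$.
\end{proof}

\begin{lemma}\label{lem:R}
If $|\psi_x|\le2$ for all $x$, then $\Var\big(\sum_x\psi_xR_x\big)\le CN\log^2L$.
\end{lemma}
\begin{proof}
Suppose that $F$ is unchanged by moves in columns $x$ and $x+1$. A move in either column raises the $B$ of the other by one. Applying Eq.~\eqref{eq:parts} in each column gives
\begin{equation}
 \av{R_xF}=-\av{B_xB_{x+1}F}=\av{R_{x+1}F}. \label{eq:exchange}
\end{equation}
Hence $\rho=\mathbb E(R_x\mid\xi_0)$ is the same for all $x\ne0$. Also, $\Cov(R_x,R_{x'})$ is the same for all pairs at cyclic distance at least two. For $x,x'\ne0$ put
\[
 \mathcal C_{x,x'}=\av{\Cov(R_x,R_{x'}\mid\xi_0)}=\Cov(R_x,R_{x'})-\Var\rho.
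\]
Then $\mathcal C_{x,x}=\mathcal C_{1,1}$, and $\mathcal C_{x,x'}=\mathcal C_{1,-1}$ at cyclic distance at least two.

To estimate these two numbers, truncate every $U_i$ and $D_i$ at a large multiple of $\log L$. By Lemma~\ref{lem:tails} and $r_i\le(m+1)^2$, this changes them by $o(1)$. With column $0$ fixed and $\kappa=C\log L$, the two functions $\kappa(H_1+H_2)\pm R_1$ are now increasing. So are their mirror images. The FKG inequality, used as in Ref.~\cite{newman}, gives for the truncated variables
\[
 |\Cov(R_1,R_{\pm1}\mid\xi_0)|\le\kappa^2\Cov(H_1+H_2,\,H_{\pm1}+H_{\pm2}\mid\xi_0).
\]
For $x\ne0$ we have $\mathbb E(B_x\mid\xi_0)=0$, and so $\mathbb E(H_x-H_0\mid\xi_0)=0$. The mean of the right side can thus be read from Eq.~\eqref{eq:JJ}. It is $O(\kappa^2n)$ for the upper sign and $O(\kappa^2n/L)$ for the lower sign. We conclude that
\[
 \mathcal C_{1,1}\le CL\log^2L,\qquad |\mathcal C_{1,-1}|\le C\log^2L.
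\]

For $f=\sum_{0<x<L/2}R_x$, these bounds give $\av{\Var(f\mid\xi_0)}\le CL^2\log^2L$. By translation, the same holds for $\xi_{L/2}$. Lemma~\ref{lem:columns} then gives
\[
 \Var\rho\le(L/2-1)^{-2}\Var f\le C\log^2L.
\]
So $\Var R_x\le CL\log^2L$, and $|\Cov(R_x,R_{x'})|\le C\log^2L$ at distance at least two. Summing over $x$ and $x'$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:tilings}}
Only finitely many modes occur. For them, $\lambda_\alpha\asymp L^{-2}$, $\delta_\alpha\asymp N^{-1}$, and $\beta_\alpha:=\delta_\alpha/\lambda_\alpha\asymp1$. We regard $\varphi_\alpha$ as a function on the sites. By Eq.~\eqref{eq:B}, $X_\alpha=-\beta_\alpha\sum_i\varphi_\alpha(i)b_i$. Define
\[
 \mathcal T_\alpha F=X_\alpha F-\beta_\alpha\sum_i\varphi_\alpha(i)\,r_i\nabla_iF.
\]
Equation~\eqref{eq:parts} gives $\av{\mathcal T_\alpha F}=0$. Since $\nabla_iX_\gamma=\delta_\gamma\varphi_\gamma(i)$, the choices $F=1$ and $F=X_\gamma$ show that the modes are centered, uncorrelated, and of variance one.

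Lemma~\ref{lem:test} bounds $\|\mathcal T_\alpha F\|_*$, because $\varphi_\alpha$ is constant on columns.

\paragraph{Linear observables.}
For $\varphi=\varphi_\alpha$ and $i=(x,y)$, Eq.~\eqref{eq:currents} gives
\begin{align*}
 W_i={}&-\tfrac18\big[\varphi(x+1)-\varphi(x-1)\big]\big[\eta(x,y+1)+\eta(x,y-1)\big]\\
 &-\tfrac18\big[\varphi(x+1)+\varphi(x-1)-2\varphi(x)\big]\sum_{j\sim i}(\tilde h_j-\tilde h_i).
\end{align*}
By Lemma~\ref{lem:infrared}, the first line is centered and has a covariance matrix of norm $O(L^{-2})$. Its squared $G$-norm is therefore at most $CL^{-2}\Tr G\le C\log L$. By Lemma~\ref{lem:tails}, the second line has squared $G$-norm at most $C\|G\|NL^{-4}\le C$. Hence
\begin{equation}
 \|W\|_G^2\le C\log L. \label{eq:W}
\end{equation}
For $F=1$, the first term in Eq.~\eqref{eq:test} vanishes and the second is $O(1)$. So $\|X_\alpha\|_*^2\le C\log L$, which proves (a).

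\paragraph{Tails of the modes.}
Let $R=\sum_ir_i$. The identity $\langle\mathcal T_\alpha X_\alpha^{2k-1}\rangle=0$, H\"older's inequality, and Lemma~\ref{lem:tails} give
\[
 \|X_\alpha\|_{2k}^{2k}\le Ck\av{\frac RN\Big(|X_\alpha|+\frac CN\Big)^{2k-2}}\le Ck^3\Big(\|X_\alpha\|_{2k}+\frac CN\Big)^{2k-2}.
\]
Since $\|X_\alpha\|_{2k}\ge1$, we get $\|X_\alpha\|_{2k}\le Ck^{3/2}$ for $k\le N$. In particular, all fixed moments are bounded.

Taking $k=\lceil\log L\rceil$ shows that $|X_\alpha|\le\log^2L$ outside an event whose probability is smaller than any inverse power of $L$. Every quantity below is bounded deterministically by a power of $L$, so this event is negligible.

\paragraph{Polynomials.}
Assume $L\ge A_0M$, and let $F$ be a fixed polynomial in the modes, of degree $e$. Then $|\nabla_iF|\le CN^{-1}(1+|X|)^{e}$, so the first two terms in Eq.~\eqref{eq:test} are $O(1)$. The quadratic form $\sum_{i,j}G_{ij}W_iW_j$ is nonnegative, so the tail bound and Eq.~\eqref{eq:W} give $\|FW\|_G^2\le(\log L)^C$. Therefore
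\begin{equation}
 \|\mathcal T_\alpha F\|_*\le(\log L)^C. \label{eq:T}
\end{equation}

By Taylor's formula, $X_\alpha F=\partial_\alpha F+\mathcal T_\alpha F+\varepsilon$, where
\[
 \varepsilon=\sum_\gamma(\Theta_{\alpha\gamma}-1_{\alpha=\gamma})\,\partial_\gamma F+O\Big(\frac R{N^2}(1+|X|)^e\Big),
 \qquad \Theta_{\alpha\gamma}=\beta_\alpha\delta_\gamma\sum_x\varphi_\alpha(x)\varphi_\gamma(x)R_x.
\]
Orthogonality of the $\varphi_\alpha$ gives $\av{\Theta_{\alpha\gamma}}=1_{\alpha=\gamma}$. Lemma~\ref{lem:R} gives $\Var\Theta_{\alpha\gamma}\le CN^{-1}\log^2L$. Hence $\av{\varepsilon^2}\le N^{-1}(\log L)^C$, and Lemma~\ref{lem:all} yields $\|\varepsilon\|_*\le(\log L)^C$. With Eq.~\eqref{eq:T}, we obtain
\[
 \|X_\alpha F\|_*\le\|\partial_\alpha F\|_*+(\log L)^C,\qquad \av{X_\alpha F}=\av{\partial_\alpha F}+o(1).
\]

Constants have seminorm zero. Induction on the degree of a monomial thus gives $\|P\|_*\le(\log L)^C$. The second relation shows, by the same induction, that the joint moments of the modes converge to those of independent standard Gaussians. So $\Var P\ge c$ for large $M$. This proves (b).

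\paragraph{Reversible samplers.}
An update at $i$ changes $h_i$ by at most $U_i+D_i\le m$. The Dirichlet form of any reversible single-site sampler therefore satisfies
\[
 \mathcal D(P)\le CN^{-2}\sum_i\av{(U_i+D_i)^2(1+|X|)^{2\deg P}}\le C/N.
\]
Equation~\eqref{eq:lower} with $f=F=P$ gives $\trev(P)\ge cN\Var P\ge cL^2$. The upper bound for heat bath follows from the gap in Lemma~\ref{lem:all}. This proves (c).\qed

\section{Proof of Theorem~\ref{thm:clock}}
The average of a trigonometric polynomial of degree less than $q$ over the $q$ allowed angles equals its average over the circle. We use this to compare the clock model with the \emph{rotor model}, which has the same weight $w(\theta)=1+\cos\theta$ and continuous angles.

\paragraph{The event chain.}
Orient the bonds. For a real bond field $t$, let
\[
 Z(t)=\sum_\theta\prod_{\langle ij\rangle}w(\theta_i-\theta_j+t_{ij}).
\]
Up to a constant factor, this equals the corresponding rotor integral. The Fourier coefficients of $w$ are nonnegative, so expanding the product gives $Z(t)\le Z(0)$. If $t$ is a gradient, a shift of the rotor angles gives equality.

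We have $(w'/w)^2-w''/w=1/w$. The second derivative of $Z$ at zero therefore gives
\begin{equation}
 \Big\langle\Big(\sum_{\langle ij\rangle}t_{ij}a_{ij}\Big)^2\Big\rangle\le\av{1/w}\sum_{\langle ij\rangle}t_{ij}^2, \label{eq:dia}
\end{equation}
with equality for gradients. Here $\frac12\le\av{1/w}\le C$. In particular, $\Var\Phi\asymp N/L^2$.

Equation~\eqref{eq:dia} also shows that the matrix $\av{W_iW_j}$ has norm $O(L^{-2})$. Thus $\|W\|_G^2\le CL^{-2}\Tr G\le CN/L^2$. Lemma~\ref{lem:test} with $F=1$ gives $\|\Phi\|_*^2\le CN/L^2$, and so $\tec(\Phi)\le C$.

\paragraph{Long-range order.}
Put $\widehat C(p)=\sum_je^{\mathrm ip\cdot j}\av{\cos(\theta_0-\theta_j)}$. This function is the same in the clock and rotor models, because $q>9$. We bound it in the rotor model by the infrared method \cite{fss}.

Let $\zeta_i=e^{\mathrm i\theta_i}$ on even sites and $\zeta_i=-e^{\mathrm i\theta_i}$ on odd sites. The bond weight is then $\frac12|\zeta_i-\zeta_j|^2$. For real $u$, the M\"obius map
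\[
 \mathsf M(\zeta)=\frac{\zeta\cosh(u/2)+\sinh(u/2)}{\zeta\sinh(u/2)+\cosh(u/2)}
\]
preserves the unit circle and satisfies
\[
 |\mathsf M(\zeta)-\mathsf M(\zeta')|^2=|\mathsf M'(\zeta)||\mathsf M'(\zeta')||\zeta-\zeta'|^2,\qquad
 |\mathsf M'(\zeta)|^{-1}=\cosh u+\sinh u\,\operatorname{Re}\zeta.
\]
Make this change of variables at every site. The eight bonds at a site and the Jacobian give $\langle\prod_i|\mathsf M'(\zeta_i)|^9\rangle=1$. By Hoeffding's lemma, $\cosh u+v\sinh u\le e^{uv+u^2/2}$ for $|v|\le1$. It follows that, for all real $\beta$,
\begin{equation}
 \Big\langle\exp\Big(\beta\sum_i\operatorname{Re}\zeta_i\Big)\Big\rangle\le e^{N\beta^2/18}. \label{eq:stag}
\end{equation}

Each of the $L^3=4N$ unit cubes of the box contains exactly one bond $e$. Let $j_e$ be the value of $\cos\theta$ at its even end minus the value at its odd end. The measure is reflection positive in the integer coordinate planes, and these reflections preserve the two sublattices. The chessboard estimate \cite{fils} and Eq.~\eqref{eq:stag}, with $\beta=8t_e$, give
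\[
 \Big\langle\exp\sum_et_ej_e\Big\rangle\le\prod_e\Big\langle\exp\Big(t_e\sum_{e'}j_{e'}\Big)\Big\rangle^{1/(4N)}\le\exp\Big(\frac89\sum_et_e^2\Big).
\]
Hence $\langle(\sum_et_ej_e)^2\rangle\le\frac{16}9\sum_et_e^2$. Take $t$ to be the gradient of a plane wave, and add the equal contribution of $\sin\theta$. For every nonzero momentum of the lattice we obtain
\[
 \widehat C(p)\le\frac{4}{9\,(1-\cos p_1\cos p_2\cos p_3)}.
\]

The average of $(1-\cos p_1\cos p_2\cos p_3)^{-1}$ over these momenta tends to Watson's integral $1.3932\ldots$ \cite{watson}. Since $N^{-1}\sum_p\widehat C(p)=1$, we have $\widehat C(0)\ge N/3$ for large $L$. At $p_*=(2\pi/L,0,0)$ we have $\widehat C(p_*)\le CL^2$.

\paragraph{Reversible samplers.}
In the clock model, take $F=N^{-1}\sum_{i,j}\varphi_i\sin(\theta_i-\theta_j)$. The product of $F$ and the weight has degree at most nine in each angle, so $\av{b_iF}=-\av{\partial F/\partial\theta_i}$. Therefore
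\[
 -\av{\Phi F}=\frac1N\sum_{i,j}\varphi_i(\varphi_i-\varphi_j)\av{\cos(\theta_i-\theta_j)}=\tfrac12\big[\widehat C(0)-\widehat C(p_*)\big]\ge cN.
\]
Changing one spin changes $F$ by $O(1)$, so $\mathcal D(F)\le CN$. Since $\av\Phi=0$, Eq.~\eqref{eq:lower} gives $I(\Phi)\ge cN$. Dividing by $\Var\Phi\asymp N/L^2$ yields $\trev(\Phi)\ge cL^2$.\qed

\begin{thebibliography}{99}
\bibitem{wilson} D. B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, Ann. Appl. Probab. \textbf{14}, 274--325 (2004).
\bibitem{masaoka} R. Masaoka, T. Soejima, and H. Watanabe, Rigorous lower bound of the dynamical critical exponent of the Ising model, arXiv:2502.09908 (2025).
\bibitem{bernard} E. P. Bernard, W. Krauth, and D. B. Wilson, Event-chain Monte Carlo algorithms for hard-sphere systems, Phys. Rev. E \textbf{80}, 056704 (2009).
\bibitem{michel} M. Michel, J. Mayer, and W. Krauth, Event-chain Monte Carlo for classical continuous spin models, EPL \textbf{112}, 20003 (2015).
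\bibitem{lei} Z. Lei and W. Krauth, Irreversible Markov chains in spin models: Topological excitations, EPL \textbf{121}, 10008 (2018).
\bibitem{essler} F. H. L. Essler and W. Krauth, Lifted TASEP: A solvable paradigm for speeding up many-particle Markov chains, Phys. Rev. X \textbf{14}, 041035 (2024).
\bibitem{eberle} A. Eberle and F. L\"orler, Convergence rates of self-repellent random walks, their local time and Event Chain Monte Carlo, arXiv:2511.23453 (2025).
\bibitem{barboni} R. Barboni, S. Grazzi, and G. Zanella, Hamiltonian dynamics for sampling on discrete spaces, arXiv:2608.17961 (2026).
\bibitem{aldous} D. J. Aldous, The random walk construction of uniform spanning trees and uniform labelled trees, SIAM J. Discrete Math. \textbf{3}, 450--465 (1990).
\bibitem{broder} A. Broder, Generating random spanning trees, in \emph{30th Annual Symposium on Foundations of Computer Science} (IEEE, 1989), pp.~442--447.
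\bibitem{suwa} H. Suwa, Discrete event-chain Monte Carlo algorithm, arXiv:2611.41876 (2026).
\bibitem{lrs} M. Luby, D. Randall, and A. Sinclair, Markov chain algorithms for planar lattice structures, SIAM J. Comput. \textbf{31}, 167--192 (2001).
\bibitem{bf} A. Borodin and P. L. Ferrari, Anisotropic growth of random surfaces in $2+1$ dimensions, Commun. Math. Phys. \textbf{325}, 603--684 (2014).
\bibitem{toninelli} F. L. Toninelli, A $(2+1)$-dimensional growth process with explicit stationary measures, Ann. Probab. \textbf{45}, 2899--2940 (2017).
\bibitem{stein} C. Stein, \emph{Approximate Computation of Expectations} (Institute of Mathematical Statistics, Hayward, 1986).
\bibitem{klo} T. Komorowski, C. Landim, and S. Olla, \emph{Fluctuations in Markov Processes} (Springer, Berlin, 2012).
\bibitem{fkg} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Correlation inequalities on some partially ordered sets, Commun. Math. Phys. \textbf{22}, 89--103 (1971).
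\bibitem{ad} R. Ahlswede and D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, Z. Wahrsch. Verw. Gebiete \textbf{43}, 183--185 (1978).
\bibitem{gz} I. M. Gessel and D. Zeilberger, Random walk in a Weyl chamber, Proc. Amer. Math. Soc. \textbf{115}, 27--31 (1992).
\bibitem{macdonald} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. (Oxford University Press, 1995).
\bibitem{newman} C. M. Newman, Normal fluctuations and the FKG inequalities, Commun. Math. Phys. \textbf{74}, 119--128 (1980).
\bibitem{fss} J. Fr\"ohlich, B. Simon, and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, Commun. Math. Phys. \textbf{50}, 79--95 (1976).
\bibitem{fils} J. Fr\"ohlich, R. Israel, E. H. Lieb, and B. Simon, Phase transitions and reflection positivity. I, Commun. Math. Phys. \textbf{62}, 1--34 (1978).
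\bibitem{watson} G. N. Watson, Three triple integrals, Q. J. Math. \textbf{10}, 266--276 (1939).
\end{thebibliography}
\end{document}
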